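# Structural Balance and Prosperity in Power Allocation Games: Convergence Time, Locality, and a Matching Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which arrangements of alliances and conflicts let countries prosper? For the coevolutionary power–strategy dynamics on signed networks, simulations by Zhang, Li, and Mei suggested that structural balance raises average power and lowers inequality. We study this question analytically, for a fixed cap on power. We first prove that, on every network of $n$ countries and from every initial state, the dynamics make $O(n)$ changes and reach an equilibrium in $O(n^2)$ steps in expectation. The quadratic bound is tight. We then show that, on large sparse networks with locally generated initial states, the power distribution at the first approximate equilibrium depends only on local neighborhood statistics. Hence a highly frustrated Erdős–Rényi network and a perfectly balanced counterpart yield asymptotically the same distribution. This also holds at the exact equilibrium if all power is initially kept at home, if there are no alliances, or if conflicts are sufficiently rare. An example shows that some such condition is needed in general. Finally, when random initial powers are kept at home, the expected loss of power on any network is of the order of the matching number of its antagonistic edges.

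*Index Terms:* Signed networks, structural balance, network games, convergence time, local limits.

## I. Introduction

### A. Background and motivation

Zhang, Li, and Mei [1] introduced the coevolutionary power–strategy (COPS) dynamics. Countries divide their power among self-defense, aid to friends, and attacks on enemies. Safe countries grow and endangered countries decline. The model was built to ask which signed networks best support prosperity when some conflict cannot be avoided.

The answer proposed in [1] is numerical. On random networks of 100 countries, especially sparse ones with few antagonistic edges, lower frustration was associated with higher average power and a smaller Gini coefficient. This was interpreted as evidence that structural balance promotes prosperity and equality. However, networks that differ in frustration may also differ in other respects. This paper separates the effect of balance from the effect of local structure.

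### B. Literature review

Power allocation games on signed graphs are due to Li and Morse [2]. Conditions for survival are studied in [3], and a class of static equilibria on bipartite adversary graphs is linked to Hall's theorem in [4]. Powers are fixed in these works. The closest work is [1], which proves almost-sure convergence of the COPS dynamics by constructing a path to an equilibrium. It gives no convergence rate and no theorem on how the network shapes the limiting powers. We reuse two of its ideas: counting precarious countries, and tracking total aid. For balance and frustration, see [5], [6].

Bounding the number of changes per site by an energy is a known method for zero-temperature spin systems [7] and majority dynamics [8]. In particular, [8] deduces approximate stabilization in bounded time on sparse random graphs. For the COPS dynamics, the difficulty is to find such an energy, because the quantities used in [1] are not monotone when an endangered country moves. Local limits of graphs were introduced in [9]. Locality of dynamics over finite time horizons goes back to Harris [10] and is developed in [11], [12]. Those results do not determine absorbing states.

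### C. Statement of contributions

This paper contains three results. The cap $K$ on power is fixed throughout.

First, we determine the order of the worst-case convergence time (Theorem 1). The expected number of changes is $O(n)$ and the expected time to equilibrium is $O(n^2)$, with no assumption on degrees, signs, or the initial state. The quadratic order is attained. The key new quantity measures how much a country depends on its friends.

Second, we prove a locality theorem for sparse networks with locally generated initial states (Theorem 2). It implies that one can vary the frustration of a sparse random network from zero to a positive fraction of its edges without changing the limiting power distribution (Corollary 2). This holds at approximate equilibria for every local initial rule. It holds at exact equilibria under either of two additional conditions, which cannot simply be omitted from Theorem 2.

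Third, we identify a parameter that does control prosperity (Theorem 3). Suppose that the initial powers are i.i.d., positive, kept at home, and at most $K-2$ with positive probability. Then the expected loss of power on any network is within constant factors of the maximum number of disjoint antagonistic edges.

### D. Organization

Section II recalls the model. Section III bounds its convergence time. Section IV proves the locality theorem and applies it to structural balance. Section V proves the matching law, and Section VI concludes. Three proofs are deferred to the appendices.

## II. Model setup and notation

*Network and strategies:* Each country $i\in\mathcal V=\{1,\dots,n\}$ has disjoint sets of friends $\mathcal F_i\ni i$ and enemies $\mathcal A_i$. Both relations are symmetric. Fix $K\in\mathbb N_+$. The state space $\mathbf\Omega$ consists of the matrices $X\in\mathbb N^{n\times n}$ with $x_{ij}=0$ for $j\notin\mathcal F_i\cup\mathcal A_i$ and with powers $p_i=\sum_jx_{ij}\le K$. The aid given by $j$, the aid it receives, and the attack it suffers are
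$$g_j=\sum_{k\in\mathcal F_j\setminus\{j\}}x_{jk},\qquad r_j=\sum_{k\in\mathcal F_j\setminus\{j\}}x_{kj},\qquad a_j=\sum_{k\in\mathcal A_j}x_{kj}.$$

*Safety and utility:* The safety level of [1] can be written as
$$s_j=p_j-g_j+r_j-a_j .$$
Country $j$ is *safe*, *precarious*, or *in danger* if $s_j$ is positive, zero, or negative, respectively. Since $g_j\le p_j$, every country in danger is attacked. Set $u_{ji}=1$ if $j\in\mathcal F_i$ and $s_j\ge0$, or if $j\in\mathcal A_i$ and $s_j\le 0$. Otherwise set $u_{ji}=0$. The utility of $i$ is $u_i=\sum_ju_{ji}+n\mathbb 1_{\{s_i\ge0\}}$. The coefficient $n$ serves only to rank survival first.

*Dynamics:* At each step a country $i$ is activated, uniformly and independently of the past. Its new power $p_i^+$ is $p_i+\operatorname{sgn}(s_i)$, truncated to $[0,K]$. Let $\mathbf\Omega_1$ be the set of $Y\in\mathbf\Omega$ that agree with $X$ outside row $i$, have $i$-th row sum $p_i^+$, and satisfy
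$$y_{ij}\le x_{ij}+\big(1-u_{ji}(X)\big)\,|s_j(X)|\qquad\text{for all }j\ne i. \tag{1}$$
Define three subsets of $\mathbf\Omega_1$:

- $\mathbf\Omega_2$ consists of the $Y$ with $u_i(Y)>u_i(X)$;
- $\mathbf\Omega_4$ consists of the $Y$ with $u_i(Y)=u_i(X)$;
- $\mathbf\Omega_3$ consists of the $Y\in\mathbf\Omega_4$ with $y_{ij}\le x_{ij}$ for $j\in\mathcal A_i$ and $y_{ij}=x_{ij}$ for $j\in\mathcal F_i\setminus\{i\}$.

The candidate set $\mathbf U_i(X)$ is the first nonempty set in the list $\mathbf\Omega_2,\mathbf\Omega_3,\mathbf\Omega_4,\mathbf\Omega_1$. The next state is uniform on $\mathbf U_i(X)$. These are Rules 1–4 of [1].

If $s_i(X)<0$, we call the update a *crisis update*. If $s_i(X)\ge0$, then $i$ can keep all its allocations to others, so $\mathbf\Omega_3\ne\varnothing$. Its utility therefore does not fall, and it stays out of danger [1, Lemma 3]. Such an update is *improving* if $\mathbf U_i(X)=\mathbf\Omega_2$, and *relaxing* if $\mathbf U_i(X)=\mathbf\Omega_3$.

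*Equilibria:* Country $i$ is *unstable* if $\mathbf U_i(X)\ne\{X\}$. Activating an unstable country changes the state with probability at least $1/2$. Let $N_u$, $N_p$, and $N_d$ count the unstable, precarious, and endangered countries, and let $Z=n-N_p$. For $\varepsilon\ge0$, define
$$T_\varepsilon=\min\{t\in\mathbb N : N_u(X(t))\le\varepsilon n\}.$$
We call $X(T_\varepsilon)$ the first *$\varepsilon$-equilibrium*. The state $X(T_0)$ is the exact equilibrium studied in [1].

*Balance and prosperity:* Split the countries into two factions. An edge is *frustrated* if it is friendly and joins the factions, or is antagonistic and lies within one. The *frustration* $f(G)$ is the minimum number of frustrated edges over all splits, and $G$ is *balanced* if $f(G)=0$. A random split shows that $f(G)\le m/2$, where $m$ is the number of edges.

Let $\mu(X)$ be the empirical distribution of the powers, and let $\|\cdot\|$ denote total variation distance. The average power and the Gini coefficient $\sum_{i,j}|p_i-p_j|/(2n\sum_ip_i)$ are continuous functions of $\mu(X)$, the latter wherever the average is positive.

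## III. Convergence time

### A. A bound for all signed networks

**Theorem 1 (Convergence time).** *For every $K$ there is a constant $C_K=e^{O(K^2)}$ such that, for every signed network and every $X(0)\in\mathbf\Omega$,*
$$\sum_{t\ge0}\mathbb E\,N_u(X(t))\le C_Kn^2. \tag{2}$$
*Moreover:*

1. *The expected number of steps at which the state changes is at most $C_Kn$.*
2. *$\mathbb E\,T_0\le C_Kn^2$, and $\mathbb E\,T_\varepsilon\le C_Kn/\varepsilon$ for every $\varepsilon>0$.*
3. *For every $n\ge9$ divisible by $3$, some network and initial state have $\mathbb E\,T_0\ge n(n/3-1)$.*

The upper bounds are proved in three steps. We describe what a single update does, show that crises exhaust a second potential, and combine the two into a Lyapunov function. The first lemma adapts the arguments for Lemmas 5 and 7 of [1].

**Lemma 1 (Single updates).** *Suppose that country $i$ updates $X$ to $Y$.*

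1. *The level $s_j$ changes for at most $2K$ countries $j\ne i$.*
2. *If the update is relaxing, every precarious country stays precarious, and $y_{ii}\ge x_{ii}+1$ unless $Y=X$.*
3. *If the update is improving, then $Z(Y)\le Z(X)$. The inequality is strict unless $g_i$ decreases.*

*Proof.* Statement 1 holds because a row has at most $K$ positive entries.

In a relaxing update, aid is unchanged and no attack increases. Thus no term $u_{ji}$ rises, and since the utility is unchanged, none falls. So precarious enemies stay precarious. Other friends are unaffected, and $s_i$ changes by $p_i^+-p_i$, which is zero if $i$ is precarious. All new or retracted power goes to $y_{ii}$. This proves Statement 2.

In an improving update, more terms $u_{ji}$ with $j\neq i$ rise than fall. If $u_{ji}$ rises, then $j$ was not precarious and, by (1), becomes precarious. If a precarious $j\ne i$ ceases to be precarious, then (1) forces $y_{ij}<x_{ij}$, so $u_{ji}$ falls. Hence the number of precarious countries other than $i$ strictly increases. If $i$ is precarious under $X$, then $0\le s_i(Y)=g_i(X)-g_i(Y)$. So $i$ stays precarious unless $g_i$ decreases. ∎

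**Lemma 2 (Retraction).** *Let $j\in\mathcal A_i$, $x_{ij}>0$, and $s_j(X)\ne0$. Then $i$ is unstable. If $s_j(X)<0$, at least half of the matrices $Y\in\mathbf U_i(X)$ have $y_{ij}<x_{ij}$.*

*Proof.* Given $Y\in\mathbf U_i(X)$ with $y_{ij}=x_{ij}$, move one unit from $y_{ij}$ to $y_{ii}$. The only safety level that changes is $s_j$, which goes from $s_j(X)$ to $s_j(X)+1$. Since $s_j(X)$ is a nonzero integer, $u_{ji}$ is unchanged. The new matrix thus lies in each of the sets $\mathbf\Omega_1,\dots,\mathbf\Omega_4$ that contains $Y$, and hence in $\mathbf U_i(X)$. In particular, $\mathbf U_i(X)\neq\{X\}$. This map is injective, and (1) excludes $y_{ij}>x_{ij}$ when $s_j(X)<0$. ∎

**Definition 1 (Dependence).** The *dependence* of country $j$ is
$$\varphi_j=r_j+\max\{-s_j,0\}=\max\{r_j,\ a_j+g_j-p_j\}.$$

This is the aid that $j$ receives plus the further aid it would need to leave danger. When a friend abandons a precarious country or rescues an endangered one, the two summands change but their sum does not.

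**Lemma 3 (Evolution of dependence).**

1. *The value $\varphi_j$ can increase only in a crisis update of $j$ itself, and then by at most $K$. In particular, once $\varphi_j=0$, it remains zero.*
2. *If $j$ is in danger, it has at least $\lceil\varphi_j/K\rceil\ge1$ attackers. Activating any one of them lowers $\varphi_j$ with probability at least $1/2$.*

*Proof.* An update by another friend of $j$ leaves $a_j+g_j-p_j$ unchanged, and (1) gives $r_j(Y)\le\varphi_j(X)$. An update by an enemy leaves $r_j$ unchanged, and (1) gives $s_j(Y)\ge\min\{s_j(X),0\}$. An update by $j$ leaves $r_j$ and $a_j$ unchanged. If $j$ was not in danger, it remains out of danger, so $\varphi_j$ is unchanged. Otherwise $\varphi_j$ rises by at most $K$, because $0\le p_j-g_j\le K$. A country with $\varphi_j=0$ is not in danger, so it makes no crisis update. This proves Statement 1.

If $j$ is in danger, then $1\le\varphi_j=a_j+g_j-p_j\le a_j$. Each attacker contributes at most $K$ to $a_j$, and any retraction lowers $\varphi_j$. Statement 2 now follows from Lemma 2. ∎

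For a function $F$ on $\mathbf\Omega$, write
$$\mathcal LF(X)=\sum_{i\in\mathcal V}\frac1{|\mathbf U_i(X)|}\sum_{Y\in\mathbf U_i(X)}\big(F(Y)-F(X)\big).$$
The expected change of $F$ in one step is $\mathcal LF/n$. Put $\kappa=2K(K+1)$ and define
$$\delta_k=\begin{cases}(2K+2)\,3^{\kappa-k},&1\le k<\kappa,\\ 1,&k\ge\kappa,\end{cases}\qquad H=\sum_{j\in\mathcal V}\sum_{k=1}^{\varphi_j}\delta_k .$$
Since $\varphi_j\le r_j+a_j$, we have $0\le H\le\delta_1\sum_j\varphi_j\le\delta_1Kn$.

**Lemma 4 (Number of crises).** *We have $\mathcal LH\le-N_d$. Consequently, starting from $X$, the expected total number of crisis updates is at most $H(X)$.*

*Proof.* By Lemma 3, the summand of $H$ belonging to a country not in danger cannot increase. Let $j$ be in danger, with $\varphi_j=\varphi$. Its summand contributes at most
$$\sum_{k=\varphi+1}^{\varphi+K}\delta_k-\frac12\Big\lceil\frac\varphi K\Big\rceil\delta_\varphi$$
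to $\mathcal LH$. For $\varphi\ge\kappa$, this is at most $K-(K+1)=-1$. For $1\le\varphi<\kappa$, it is at most
$$K+(K+1)(3^{\kappa-\varphi}-3)-(K+1)3^{\kappa-\varphi}\le-1 .$$
This proves the inequality. A step is a crisis update with probability $N_d/n$, so summing over time gives the second claim. ∎

*Proof of Theorem 1, upper bounds.* Define
$$\Psi=(K+1)\Big[(K+1)Z+\sum_jg_j\Big]+\sum_j(K-x_{jj}).$$
By Lemma 1, a relaxing update that changes the state lowers $\Psi$ by at least one.

In an improving update, the bracket falls by at least one. Indeed, either $g_i$ falls and $Z$ does not rise, or $Z$ falls and $g_i$ rises by at most $K$. The last sum rises by at most $K$, so again $\Psi$ falls by at least one.

A crisis update raises $Z$ by at most $2K$. It therefore raises $\Psi$ by at most
$$b_K=(K+1)\big[2K(K+1)+K\big]+K.$$
Also $0\le\Psi\le b_Kn$. At least $N_u-N_d$ unstable countries are not in danger, so
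$$\mathcal L\Psi\le-\tfrac12(N_u-N_d)+b_KN_d .$$
By Lemma 4, the function $L=\Psi+(b_K+1)H$ satisfies $\mathcal LL\le-N_u/2$. Summing over time gives (2) with $C_K=2\big(b_K+(b_K+1)\delta_1K\big)$.

A step changes the state with probability at most $N_u/n$, which gives Statement 1. Statement 2 follows because $N_u\ge1$ before $T_0$ and $N_u>\varepsilon n$ before $T_\varepsilon$. ∎

### B. Extreme-case analysis: a chain of withdrawals

*Proof of Theorem 1, Statement 3.* Let $n=3\ell$, with countries $v_k,w_k,z_k$ for $1\le k\le\ell$. The edges $v_kw_k$ are antagonistic. The edges $w_kz_k$ and $v_kw_{k+1}$ are friendly, where $w_{\ell+1}=w_1$. Initially:

- $v_k$ has power $1$ and gives it to $w_{k+1}$;
- $w_k$ has power $K$, gives $K-1$ to $z_k$, and keeps one unit;
- $z_k$ has power $K$ and keeps it.

Call this the *closed chain*. It is an equilibrium. Each $v_k$ is precarious and cannot overcome $s_{w_k}=2$, while all other countries have maximal utility and maximal power.

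The *open chain* is obtained by deleting the edge $v_\ell w_1$ and giving $v_\ell$ power zero. The countries $v_k$ have zero dependence and the countries $z_k$ have no enemies, so none of them is ever in danger. Until $v_k$ changes its row, it remains precarious, so $w_k$ has maximal utility and keeps its own row.

Initially $s_{w_1}=1$. When $v_1$ is activated, its only improvement is to move its unit from $w_2$ to an attack on $w_1$. This lowers $s_{w_2}$ to $1$. Inductively, for $2\le k<\ell$, country $v_k$ is stable until $v_{k-1}$ has moved, and it makes the same move at its next activation. These $\ell-1$ successive waiting times each have mean $n$. ∎

## IV. Power distribution and structural balance

### A. The locality theorem

Distances and degrees $d_i$ refer to edges of both signs. Let $B_R(i)$ be the signed subgraph induced by the countries within distance $R$ of $i$, rooted at $i$. Below, $G_n$ has $n$ countries, and $n$ tends to infinity along any sequence.

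**Definition 2 (Sparse and locally convergent networks).** The sequence $(G_n)$ is *sparse* if $\sup_n n^{-1}\sum_ie^{d_i}<\infty$. It *converges locally* if, for every $R$ and every finite rooted signed graph $B$, the fraction of countries with $B_R(i)\cong B$ converges. The family of these limits is its *local limit*.

**Definition 3 (Local initial rule).** Under a *local initial rule*, the rows of $X(0)$ are independent. For some fixed $R_0\geq1$, the law of row $i$ is determined by $B_{R_0}(i)$, in a way that respects isomorphisms.

For example, one may draw i.i.d. powers and keep them at home, so that $X(0)=\operatorname{diag}(p(0))$. One may also draw i.i.d. powers and allocate them uniformly at random.

**Definition 4 (Non-alignment and fragmentation).**

1. A state is *non-aligned* if every country with a friend other than itself receives no aid and is not in danger.
2. The *core* of a network is the subgraph induced by the countries that have an enemy or have a friend with an enemy. The core of $(G_n)$ is *fragmented* if the fraction of countries in core components of size greater than $M$ tends to zero as $n\to\infty$ and then $M\to\infty$, with an upper limit taken in $n$.

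Diagonal matrices are non-aligned. So are the no-support-no-danger matrices of [1], and so is every state of a network without friendly edges.

**Theorem 2 (Locality of the power distribution).** *Fix $K$ and a local initial rule. Let $(G_n)$ be sparse and locally convergent. There is a probability distribution $\pi$ on $\{0,\dots,K\}$, depending only on $K$, the rule, and the local limit, with the following properties.*

1. *At the first $\varepsilon$-equilibrium,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\,\|\mu(X(T_\varepsilon))-\pi\|=0. \tag{3}$$
2. *If $X(0)$ is almost surely non-aligned, or if the core is fragmented, then at the exact equilibrium,*
$$\lim_{n\to\infty}\mathbb E\,\|\mu(X(T_0))-\pi\|=0. \tag{4}$$

It is convenient to activate the countries by independent Poisson clocks of rate one. Write $X_t$ for this continuous-time process and $\tau_\varepsilon$ for the analogue of $T_\varepsilon$. The sequence of visited states has the same law as before.

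Besides Theorem 1, the proof uses two lemmas. The first handles finite time horizons. The second shows that a few unstable countries cannot start a large avalanche. They are proved in Appendices I and II.

**Lemma 5 (Finite horizons).** *In the setting of Theorem 2, for each $t\geq0$, the quantities $\mu(X_t)$ and $N_u(X_t)/n$ converge in probability to deterministic limits $\pi_t$ and $\eta(t)$. These depend only on $t$, $K$, the rule, and the local limit. If $\eta(0)>0$, then for every $s>0$ there is $c(s)>0$ such that $\mathbb P(\tau_\varepsilon\le s)\to0$ whenever $\varepsilon<c(s)$.*

**Lemma 6 (No avalanches).**

1. *There is a constant $C'_K$ such that, on any network and from any non-aligned state $X$, the expected total number of power changes is at most $C'_KN_u(X)$.*
2. *Let $(G_n)$ be sparse with fragmented core, and let $\zeta>0$. There is $\varepsilon>0$ such that, for all large $n$ and from any state with $N_u\le\varepsilon n$, at most $\zeta n$ countries ever change their power.*

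*Proof of Theorem 2.* If $\eta(0)=0$, then for each $\varepsilon>0$ we have $T_\varepsilon=0$ with probability tending to one. So (3) holds with $\pi=\pi_0$. Assume now that $\eta(0)>0$.

Let $\eta_n(t)=\mathbb E\,N_u(X_t)/n$. Each step lasts $1/n$ on average, so (2) gives
$$\int_0^\infty\eta_n(t)\,dt\le C_K,\qquad\text{and hence}\qquad \mathbb P(\tau_\varepsilon>t)\le\frac{C_K}{\varepsilon t}. \tag{5}$$
By Fatou's lemma, $\int_0^\infty\eta\le C_K$. The state changes at rate at most $N_u$, and each change moves $\mu$ by at most $1/n$. Therefore
$$\mathbb E\sup_{s\le t'\le t}\|\mu(X_{t'})-\mu(X_s)\|\le\int_s^t\eta_n\ \xrightarrow[n\to\infty]{}\ \int_s^t\eta . \tag{6}$$
It follows that $\pi_t$ has a limit $\pi$ as $t\to\infty$, and that $\|\pi_s-\pi\|\le\int_s^\infty\eta$.

Fix $0<s<t$ and $0<\varepsilon<c(s)$. By Lemma 5 and (5), the time $\tau_\varepsilon$ lies in $[s,t]$ except with probability at most $C_K/(\varepsilon t)+o(1)$. Then (6) yields
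$$\limsup_{n\to\infty}\mathbb E\,\|\mu(X_{\tau_\varepsilon})-\pi\|\le\frac{C_K}{\varepsilon t}+2\int_s^\infty\eta .$$
Letting $t\to\infty$, then $\varepsilon\downarrow0$, and then $s\to\infty$ proves (3).

For (4), note that a state is non-aligned exactly when $\varphi_j=0$ for every $j$ with a friend other than itself. By Lemma 3, this property is preserved by the dynamics. Under either hypothesis, Lemma 6 therefore applies at time $T_\varepsilon$. The strong Markov property gives
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb E\,\|\mu(X(T_0))-\mu(X(T_\varepsilon))\|=0 .$$
Together with (3), this proves (4). ∎

**Remark 1 (An additional hypothesis is needed).** Let $K\ge2$. The closed and open chains of Section III-B are sparse and have the same local limit. Their initial states come from one local rule with $R_0=2$. The closed chain never changes.

In the open chain, $w_k$ is not attacked until its dependence is zero. So no country is ever in danger, and no power decreases. After its move, $v_k$ is safe. With probability $1/2$, it is activated again before $w_k$ is, and it then grows. The expected average power thus increases by at least $1/6-o(1)$. Consequently, (4) fails along a sequence that alternates between the two chains.

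### B. Balanced and frustrated networks with the same outcome

**Corollary 1 (Balanced twins).** *Let $(G_n)$ be sparse, with a local limit supported on trees. There is a sparse sequence of balanced networks with the same local limit. It therefore has the same distribution $\pi$, for every $K$ and every local initial rule.*

*Proof.* Take the signed double cover [13], whose countries are the pairs $(i,\sigma)$ with $\sigma=\pm1$. A friendly edge $ij$ gives friendly edges between $(i,\sigma)$ and $(j,\sigma)$. An antagonistic edge gives antagonistic edges between $(i,\sigma)$ and $(j,-\sigma)$. Splitting by $\sigma$ frustrates no edge, and degrees are preserved. If $B_R(i)$ is a tree, its preimage consists of two disjoint copies of it, so $B_R((i,\sigma))\cong B_R(i)$. ∎

We next turn to random networks of the kind simulated in [1]. Fix $\lambda_+,\lambda_-\ge0$ with $\lambda=\lambda_++\lambda_->0$, and fix $\theta\in[0,1]$. Assign independent uniform factions $\xi_i\in\{\pm1\}$. Independently for each pair $i,j$, create
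$$\text{a friendly edge with probability }\frac{\lambda_+(1+\theta\xi_i\xi_j)}n,\qquad\text{an antagonistic edge with probability }\frac{\lambda_-(1-\theta\xi_i\xi_j)}n,$$
and otherwise no edge. Call this network $\mathbb G_n(\lambda_+,\lambda_-,\theta)$. The expected numbers of edges of each sign do not depend on $\theta$. At $\theta=0$ it is the Erdős–Rényi network with edge density $\lambda/n$ and negative-edge ratio $\lambda_-/\lambda$.

**Corollary 2 (Varying balance at fixed conflict intensity).** *Fix $K$, $\lambda_+$, $\lambda_-$, and a local initial rule. There is a single distribution $\pi$ such that, for every $\theta\in[0,1]$, the following hold on $\mathbb G_n(\lambda_+,\lambda_-,\theta)$.*

1. *The limit (3) holds.*
2. *The limit (4) holds if $X(0)$ is almost surely non-aligned, which is automatic when $\lambda_+=0$. It holds for every local initial rule if $4\lambda_-(1+\lambda)^5<1$.*

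*By contrast, the frustration depends on $\theta$.*

3. *At $\theta=1$ we have $f=0$. At $\theta=0$, if $\lambda_+,\lambda_->0$ and $\lambda>1$, there is $c>0$ such that $f\ge cn$ with probability tending to one. If also $\lambda_+=\lambda_-$, then $f/m\ge\frac12-\lambda^{-1/2}-o(1)$ with probability tending to one.*

The proof is in Appendix III. For large $\lambda_+=\lambda_-$, the frustration ranges from zero to nearly the largest value that any network can have. The distribution $\pi$, and with it the limiting average power and Gini coefficient, stays the same.

## V. Power distribution and the concentration of conflicts

We now allow arbitrary networks, including dense ones. Let $\nu$ be the maximum number of pairwise disjoint antagonistic edges. Define $\mathrm{Loss}=\sum_i\big(K-p_i(T_0)\big)$, so that the final average power is $K-\mathrm{Loss}/n$.

**Theorem 3 (Matching law).** *Let $X(0)=\operatorname{diag}(p(0))$, where the initial powers are i.i.d. in $\{1,\dots,K\}$ and $\rho=\mathbb P(p_i(0)\le K-2)>0$. On every signed network,*
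$$\frac{\rho^2}4\,\nu\ \le\ \mathbb E\,\mathrm{Loss}\ \le\ 2K^2\nu,$$
*and the upper bound holds on every trajectory. The final Gini coefficient is at most $\mathrm{Loss}/n$. If $\nu\le n/(4K+4)$, it is at least $\mathrm{Loss}/(2Kn)$.*

*Proof.* All dependences are initially zero. By Lemma 3, no aid is ever given and no country is ever in danger. Hence powers never decrease. At the equilibrium, safe countries have power $K$, and by Lemma 2 they are not attacked. Precarious countries have $a_j=p_j\ge1$.

*Upper bound.* The $2\nu$ endpoints of a maximum antagonistic matching meet every antagonistic edge. Each precarious country is one of these endpoints or is attacked by one. Since a country attacks at most $K$ others, $N_p\le2\nu(K+1)$. Each precarious country contributes at most $K-1$ to the loss, which gives the bound.

*Lower bound.* Let $\Gamma=KN_p-\sum_ja_j$. Initially $\Gamma=0$, and at the equilibrium $\Gamma=\mathrm{Loss}$. By Lemma 1, relaxing updates do not lower $\Gamma$. Consider an improving update by a country $i$ that previously spent $\alpha$ units on attacks. It raises $N_p$, so it raises $\Gamma$ by at least $K-p_i^++\alpha$.

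Say that a country is *released* when it ceases to be precarious. Since there is no aid, this can happen only in an improving update by one of its attackers. The update just considered therefore releases at most $\alpha$ countries. Let $J$ be the total number of releases, and let $I$ be the number of improving updates with $p_i^+<K$. Summing the increments of $\Gamma$ gives
$$I+J\le\mathrm{Loss}.$$
Let $P$ count the countries that are at some time precarious with power below $K$. Such a country is later released or keeps that power forever. Thus $P\le J+\mathrm{Loss}$, and
$$I+P\le2\,\mathrm{Loss}. \tag{7}$$

Fix a maximum antagonistic matching. Call one of its edges *good* if the endpoint $i$ that is activated first and the other endpoint $j$ satisfy $p_j(0)\le p_i(0)\le K-2$. Each edge is good with probability at least $\rho^2/2$.

For a good edge, consider the first activation of $i$. If $j$ is then precarious, it is counted by $P$. Otherwise $0<s_j\le p_j(0)\le p_i^+$. Since $i$ still holds all its power at home, it can improve by attacking $j$ with $s_j$ units. Its update is then counted by $I$. The matching edges are disjoint, so (7) bounds the number of good edges by $2\,\mathrm{Loss}$. Taking expectations gives the lower bound.

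*Gini coefficient.* We have $\sum_{i,j}|p_i-p_j|\le2n\,\mathrm{Loss}$ and $n\le\sum_ip_i\le Kn$. If $\nu\le n/(4K+4)$, at least half of the countries have power $K$, so $\sum_{i,j}|p_i-p_j|\ge n\,\mathrm{Loss}$. Both claims follow. ∎

Under the initial conditions of Theorem 3, balance can be associated with either lower or higher prosperity.

**Remark 2 (A frustrated network can do much better).** Fix $k$, and join $k$ hubs to all the other countries by edges with independent fair signs. Then $\nu\le k$, so $\mathrm{Loss}\le2K^2k$. By (10) in Appendix III, $f/m\ge\frac12-(2k)^{-1/2}-o(1)$ with probability tending to one.

The balanced network $\mathbb G_n(k,k,1)$ has asymptotically the same numbers of friendly and antagonistic edges. However, a positive fraction of its antagonistic edges meet no other antagonistic edge. Its expected loss is therefore of order $n$.

**Remark 3 (Balance can force conflicts to concentrate).** Suppose that every set $S$ of at most $n/2$ countries has at least $\gamma|S|$ edges leaving it, and that $m_-$ edges are antagonistic. Let $S$ be the smaller faction of an optimal split. At most $m_-+f$ edges leave $S$, and at most $f$ antagonistic edges avoid $S$. Hence
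$$\nu\le f+\frac{m_-+f}{\gamma}.$$
A balanced signing thus loses at most $2K^2m_-/\gamma$. A signing with $m_-$ disjoint antagonistic edges loses at least $\rho^2m_-/4$ in expectation. For large $\gamma$ the balanced signing does better, because a few countries take part in all of its conflicts.

## VI. Conclusion and further discussion

For a fixed cap on power, the COPS dynamics make linearly many changes on every signed network. On sparse networks with local initial rules, the power distribution at approximate equilibrium is determined by the local limit. The same holds at exact equilibrium for non-aligned initial states and for fragmented cores. In these settings, balance has no effect on prosperity beyond its effect on local structure. This does not contradict the finite-sample correlations in [1], but it shows that they do not express a general law. When random powers start at home, the order of the loss is set by the matching number of the conflicts.

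Two questions remain open. First, we have not proved (4) for uniformly random initial allocations at all values of $\lambda_+$ and $\lambda_-$. In particular, the mean degrees simulated in [1] do not satisfy the smallness condition of Corollary 2, so for such allocations we obtain only (3) there. Second, we do not know whether $C_K$ can be taken polynomial in $K$.

## Appendix I. Proof of Lemma 5

*A neighborhood bound.* Choose $\Lambda\ge2K+1$ with $\sum_ie^{d_i}\le\Lambda n$ for all $n$. For a set $S$ of countries, let $\overline S$ be $S$ together with its neighbors. Jensen's inequality gives $\sum_{i\in S}d_i\le|S|\ln(\Lambda n/|S|)$, so
$$|\overline S|\le n\,\omega(|S|/n),\qquad\text{where }\omega(x)=x\ln(e\Lambda/x). \tag{8}$$
The function $\omega$ is increasing and concave on $[0,\Lambda]$, and it tends to zero at zero.

At most $\Lambda e^{-\Delta}n$ countries have degree greater than $\Delta$. Iterating (8) shows that, for fixed $R$, the fraction of countries within distance $R$ of them tends to zero as $\Delta\to\infty$, uniformly in $n$. In particular, the size of $B_R(i)$ for a uniformly chosen $i$ is tight.

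*Bounded degrees.* Suppose first that all degrees are at most $\Delta$. We use the graphical construction [10], attaching an independent random variable to each clock ring to select the new row. The candidate rows of a country depend only on the rows within distance two of it.

Trace the power and the stability of $i$ at time $t$ backward. They are determined by the initial rows and the marked clocks in $B_{2k+2}(i)$, unless there is a chain of $k$ rings at decreasing times in $[0,t]$. The first ring of such a chain is within distance two of $i$, and each later one is within distance two of its predecessor. The probability that a chain exists is at most $\big((\Delta+1)^2t\big)^k/k!$.

Up to this error, the power and stability of $i$ therefore agree with a random variable whose law is determined by $B_{2k+3+R_0}(i)$. These variables are independent for countries at distance greater than $4k+4$. Their empirical distributions converge in probability, by local convergence and Chebyshev's inequality. Letting $k\to\infty$ proves the first claim for bounded degrees.

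*General sparse networks.* Obtain $G_n^\Delta$ by deleting all edges at countries of degree greater than $\Delta$. Its $R$-balls are determined by the $(R+1)$-balls of $G_n$. By tightness, it converges locally, to a limit determined by that of $G_n$.

Couple the processes on $G_n$ and $G_n^\Delta$ with the same clocks. We maintain a growing set $D_t$ outside which the rows agree. Let $D_0$ consist of the countries within distance $R_0+1$ of a country of degree greater than $\Delta$. Use the same initial rows outside $D_0$.

Let $S_t$ consist of $D_t$ and all countries that receive a positive allocation from $D_t$ in either process. Then $|S_t|\le(2K+1)|D_t|$, and the safety levels agree outside $S_t$. A country outside $\overline{S_t}$ has the same candidate rows in both processes, and we let it make the same choice. A country in $\overline{S_t}$ is added to $D_t$ when its clock rings.

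By (8) and concavity, $x(t)=\mathbb E|D_t|/n$ satisfies
$$x'(t)\le\omega\big((2K+1)x(t)\big)\le(2K+1)\,x(t)\ln\frac{e\Lambda}{x(t)} .$$
Integrating gives
$$x(t)\le e\Lambda\Big(\frac{x(0)}{e\Lambda}\Big)^{\exp(-(2K+1)t)}. \tag{9}$$
If $D_0$ is empty, the processes coincide and (9) is trivial. As $\Delta\to\infty$, we have $x(0)\to0$ uniformly in $n$. By (8) and (9), the same is true of $\mathbb E|\overline{S_t}|/n$. Powers and stability agree outside $\overline{S_t}$, so the first claim follows from the bounded-degree case.

*The lower bound on $\tau_\varepsilon$.* Let $\eta(0)>0$. Choose $M$ such that at most $\eta(0)n/4$ countries have $|B_4(i)|>M$. With probability tending to one, at least $\eta(0)n/2$ initially unstable countries have $|B_4(i)|\le M$. Greedily select at least $\eta(0)n/(2M)$ of them with disjoint balls $B_2(i)$.

Independently for each selected country, with probability at least $e^{-Ms}$, no clock in $B_2(i)$ rings during $[0,s]$. That country then stays unstable throughout $[0,s]$. By the law of large numbers, $c(s)=\eta(0)e^{-Ms}/(4M)$ has the required property. ∎

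## Appendix II. Proof of Lemma 6

*Statement 1.* By Lemma 3, the state stays non-aligned, so no aid is ever given. Thus $s_j=p_j-a_j$ and $\sum_js_j=\sum_jx_{jj}$. Define
$$Q=KZ-\sum_jx_{jj}=\sum_{j:\,s_j\ne0}(K-p_j+a_j)\ \ge0 .$$
By Lemma 1, a relaxing update that changes the state lowers $Q$. An improving update by $i$ lowers $Z$, so the increment of $Q$ is at most $x_{ii}-K\le p_i-K$. Hence neither kind of update raises $Q$, and each lowers $Q$ by at least one if the power of $i$ grows.

A crisis update raises $Q$ by at most $2K^2+K$. By Lemma 4, the expected number of crisis updates is at most
$$H(X)\le\delta_1\sum_j\max\{-s_j(X),0\}\le\delta_1Q(X).$$
Powers decrease only in crisis updates. The expected number of power changes is therefore at most $\big(1+(2K^2+K+1)\delta_1\big)Q(X)$.

It remains to bound $Q(X)$. Let $A$ be the total attack on non-precarious countries. By Lemma 2, all of it comes from unstable countries, so $A\le KN_u$. At most $A$ countries are in danger, and every safe country with power below $K$ is unstable. Consequently,
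$$Q\le A+K(A+N_u)\le3K^2N_u .$$

*Statement 2.* A country without enemies is never in danger. A country outside the core thus always has maximal utility. All its updates are relaxing, and its allocations to other countries never change.

Let $i$ be in the core and let $k$ be a neighbor outside it. Then $u_{ki}=1$ in every state, and constraint (1) reads $y_{ik}\le x_{ik}$, whatever the value of $s_k$. Hence the candidate rows of $i$ depend only on the rows in its core component and on the constant allocations from outside the core. A core component with no unstable country therefore never changes.

Let $S$ be the union of the core components that initially contain an unstable country. An initially stable country outside both the core and $\overline S$ keeps its safety level and remains stable. So all power changes occur in $\overline S$ or at initially unstable countries.

For every $M$, the size of $S$ is at most $M\varepsilon n$ plus the number of countries in core components larger than $M$. Choose $M$ large and then $\varepsilon$ small. The claim follows from (8). ∎

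## Appendix III. Proof of Corollary 2

*Statement 1.* The neighborhoods of $\mathbb G_n$ converge locally in probability to the associated two-type Poisson branching process [14, Ch. 3]. The signs are independent edge marks, given the factions. In this process, a country of either faction has independent $\mathrm{Poisson}(\lambda_+)$ and $\mathrm{Poisson}(\lambda_-)$ numbers of friendly and antagonistic children. Forgetting the factions gives a signed Galton–Watson tree $\mathbb T$ whose law does not depend on $\theta$.

Each degree has law $\mathrm{Bin}(n-1,\lambda/n)$, so $\mathbb E\,e^{2d_i}\le\exp(\lambda(e^2-1))$. Together with local convergence, this shows that $n^{-1}\sum_ie^{d_i}$ converges in probability to a finite constant. By Skorokhod's representation theorem, we may assume that this average and all ball frequencies converge almost surely. Theorem 2 then applies to almost every realization, with the same $\pi$. Since total variation distances are bounded, the reverse Fatou lemma and bounded convergence give (3) after averaging over the network.

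*Statement 2.* The non-aligned case follows in the same way. For the other case, it suffices to show that the root of $\mathbb T$ almost surely does not lie in an infinite core component. Indeed, whether a country lies in a core component of size greater than $M$ is determined by its $(M+2)$-ball, so fragmentation then follows from local convergence.

The expected number of downward paths $v_0,\dots,v_{4k}$ from the root is $\lambda^{4k}$. By the Palm property of Poisson processes, in computing expectations over such paths we may take the edge signs along the path to be independent. The off-path subtrees at its vertices are then independent copies of $\mathbb T$.

Mark the index $l\in\{0,\dots,4k-1\}$ if the edge $v_lv_{l+1}$ is antagonistic, or if the off-path subtree at $v_l$ has an antagonistic edge in its first two levels. The marks are independent, and each has probability at most
$$\beta=\lambda_-/\lambda+\lambda_-+\lambda\lambda_- .$$
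If $v_l$ is in the core and $2\le l\le4k-2$, then one of the indices $l-2,\dots,l+1$ is marked. Apply this to $l=2,6,\dots,4k-2$, which gives disjoint blocks of indices. The expected number of such paths lying entirely in the core is at most
$$(4\beta\lambda^4)^k\le\big(4\lambda_-(1+\lambda)^5\big)^k,$$
which tends to zero. An infinite core component at the root would contain such a path for every $k$, so it has probability zero.

*Statement 3.* At $\theta=1$, the split given by $\xi$ frustrates no edge. At $\theta=0$, given the underlying graph, the edges are independently antagonistic with probability $q=\lambda_-/\lambda\in(0,1)$.

Since $\lambda>1$, there is $c'>0$ such that, with probability tending to one, $m\le\lambda n$ and at least $c'n$ edges lie outside a spanning forest [15]. In a balanced network, the signs on a spanning forest determine all other signs. So, for a fixed edge set, the probability that flipping its signs gives a balanced network is at most $\max\{q,1-q\}^{c'n}$. For small $c>0$, a union bound over all sets of at most $cn$ edges gives $\mathbb P(f\le cn)\to0$.

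Finally, take any graph with $m\geq1$ edges and independent fair signs. For a fixed split, the number of frustrated edges has law $\mathrm{Bin}(m,1/2)$. Hoeffding's inequality and a union bound over all splits give
$$\mathbb P\Big(f<\frac m2-\sqrt{\frac{mn}2}\Big)\le2^ne^{-n}. \tag{10}$$
Since $m/n\to\lambda/2$ in probability, the last claim follows. ∎
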